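# Exact Convergence Rates of the Projection Algorithm for TV-Hilbert Space Image Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aujol and Gilboa extended Chambolle's semi-implicit projection algorithm to the discrete TV-Hilbert model and proved, without a rate, that the computed images converge. We determine the order of convergence for each input image. The result covers all step sizes allowed by their theorem, and all starting fields strictly inside the constraint set, including the usual zero field. The order depends on a single integer $k$, the singularity degree of the dual problem. If $k=0$, the convergence is linear. If $k\ge1$, the error at every large step $n$ lies between two positive multiples of $n^{-2^{k-1}/(2^k-1)}$. In both cases the dual fields converge to a point in the relative interior of the dual solution set.

For a fixed weight, $k=0$ for almost every image, and every $k<N$ occurs on the $N\times N$ grid. We obtain the same rates for the noise-constrained problem when the weight is updated during the iteration, at bounded intervals, provided that the starting field has negative dual energy.

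**Keywords:** image restoration, total variation, Hilbert space, projection, convergence rate, singularity degree, strict complementarity

## 1. Introduction

A common way to denoise an image $f$ is to balance total variation against a quadratic fidelity term. In the TV-Hilbert model of Aujol and Gilboa [4], the restored image $\hat u$ is the minimizer of

$$J(u)+\frac{\lambda}{2}\|f-u\|_{\mathcal H}^2, \tag{1}$$

where $J$ is the discrete total variation and $\|v\|_{\mathcal H}^2=\langle v,Kv\rangle$ for a positive operator $K$. The choice $K=\mathrm{Id}$ gives the Rudin-Osher-Fatemi (ROF) model [17], and $K=-\Delta^{-1}$ gives the Osher-Sole-Vese (OSV) model [16].

To compute $\hat u$, the following iteration is run on a vector field $p$, at each pixel $i$:

$$u^n=f-\frac1\lambda K^{-1}\operatorname{div}p^n,\qquad g^n=-\nabla u^n,\qquad p_i^{n+1}=\frac{p_i^n+\tau\lambda g_i^n}{1+\tau\lambda|g_i^n|}. \tag{2}$$

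It was introduced by Chambolle [7] for the ROF model and adapted to the OSV model in [3]. Theorem 1 of [4] states that $u^n\to\hat u$ when $p^0=0$ and $\tau\le 1/(8\|K^{-1}\|)$. A version in general Hilbert spaces appears in [12]. The theorem of [4] gives no rate and does not assert that $p^n$ converges. We have found neither statement for (2) elsewhere.

We settle both questions under the hypotheses of [4]. To the data we attach an integer $k\ge0$. The convergence is linear when $k=0$. Otherwise, for all large $n$,

$$c\,n^{-2^{k-1}/(2^k-1)}\le\|u^n-\hat u\|_{\mathcal H}\le C\,n^{-2^{k-1}/(2^k-1)},\qquad c>0. \tag{3}$$

The lower bound holds for every image of degree $k$, and not only for a worst case. The possible exponents are thus $1,\ 2/3,\ 4/7,\ 8/15,\dots$

More is known about other algorithms. If the division in (2) is replaced by a projection, one gets a projected gradient method [2]. Its dual energy error is $O(1/n)$, or $O(1/n^2)$ after acceleration [5]. Splitting methods converge linearly near nondegenerate solutions under suitable assumptions [8, 13], and nondegeneracy is generic [9].

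Degenerate problems are studied through facial reduction [6]. Sturm [19] showed that the number of reduction steps, the singularity degree, controls a Hölder error bound. This gives upper bounds for alternating projections [10]. The closest works on the converse are those of Ochiai, Sekiguchi and Waki [14, 15] and of Sremac, Woerdeman and Wolkowicz [18]. The first authors compute exact rates of alternating projections in special configurations. They also give two examples of degree two, for a product of second-order cones, such that the predicted rate is tight in one and not in the other [15]. The second authors show that a large degree forces slow convergence, in a certain sense, along a family of central paths.

For (2), we show that the degree always determines the exponent. The reason is that the iteration behaves like an interior point method: one step can reduce the distance from $p_i$ to the unit circle by at most the factor $1+\tau\lambda|g_i|$. We use facial reduction in two ways. Its exposing vectors bound this distance from above, as in [19]. A complementary family of divergence-free fields bounds $|g_i|$, and hence the speed at which the distance can shrink. The two estimates match.

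We also treat the choice of $\lambda$ from the noise level. Theorem 2 of [4] assumes that (1) is solved exactly between two updates of $\lambda$, whereas the implementation in [4] updates $\lambda$ every 20 iterations. Convergence with interleaved updates is known for a different, primal-dual, method [21]. We prove it for (2), with exact rates, under a condition on the starting field.

Section 2 fixes the notations and defines $k$. The main theorem is stated in Section 3, and its upper and lower bounds are proved in Sections 4 and 5. Section 6 deals with the constrained problem. Section 7 shows which degrees occur, and Section 8 concludes.

## 2. Notations

### 2.1. Discrete Setting

Let $N\ge2$ and $\Omega=\{1,\dots,N\}^2$. Images belong to $X=\mathbb R^\Omega$ and fields to $Y=(\mathbb R^2)^\Omega$. Both spaces carry the Euclidean product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We set

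$$(\nabla u)_{a,b}=(u_{a+1,b}-u_{a,b},\ u_{a,b+1}-u_{a,b}),$$

where a difference that leaves the grid is replaced by $0$. Then $\operatorname{div}=-\nabla^*$ and $J(u)=\sum_i|(\nabla u)_i|$. The range of $\operatorname{div}$ is the space $X_0$ of images with zero mean.

As in [4], $K$ is a symmetric positive definite operator on $A$, where $A=X$ or $A=X_0$, and $\|v\|_{\mathcal H}=+\infty$ for $v\notin A$. Since $\|\operatorname{div}\|^2=8\cos^2(\pi/2N)<8$, we have

$$L:=\|\nabla K^{-1}\operatorname{div}\|<8\|K^{-1}\|.$$

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that may depend on the data, the parameters and $p^0$, but not on iteration indices. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

### 2.2. The Dual Problem

Let $B=\{p\in Y: |p_i|\le1\text{ for all }i\}$, and set

$$F_\lambda(p)=\frac1{2\lambda}\langle\operatorname{div}p,K^{-1}\operatorname{div}p\rangle-\langle f,\operatorname{div}p\rangle,\qquad u_\lambda(p)=f-\frac1\lambda K^{-1}\operatorname{div}p.$$

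The function $F_\lambda$ is convex. Its gradient at $p$ is $\nabla u_\lambda(p)$, which is $(L/\lambda)$-Lipschitz in $p$.

A field $p\in B$ minimizes $F_\lambda$ over $B$ if and only if, with $u=u_\lambda(p)$, we have $p_i=-(\nabla u)_i/|(\nabla u)_i|$ wherever $(\nabla u)_i\ne0$. In that case $\lambda K(f-u)=\operatorname{div}p\in\partial J(u)$, so $u=\hat u$. The set of dual solutions is therefore

$$S=\{p\in B:\operatorname{div}p=\lambda K(f-\hat u)\}.$$

Let $R$ be the set of pixels $i$ such that $|p_i|<1$ for some $p\in S$. By averaging, we can fix $\bar p\in S$ with $|\bar p_i|<1$ for all $i\in R$. The fields of $S$ with this property form its relative interior. At a pixel $i\notin R$, strict convexity of the disc shows that all dual solutions take the same unit value $\nu_i$.

The edge set $I_0=\{i:(\nabla\hat u)_i\neq0\}$ is disjoint from $R$, and $\nu_i=-(\nabla\hat u)_i/|(\nabla\hat u)_i|$ on $I_0$. Expanding $F_\lambda$ at $\bar p$ gives

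$$F_\lambda(p)-\min_BF_\lambda=\frac\lambda2\|u_\lambda(p)-\hat u\|_{\mathcal H}^2+\sum_{i\in I_0}|(\nabla\hat u)_i|\,(1-\nu_i\cdot p_i). \tag{4}$$

### 2.3. Singularity Degree

The next definition is facial reduction [6, 19], written for our problem.

**Definition 1.** Set $U_0=I_0$. Suppose that $U_{j-1}$ is defined and that $T_j=\Omega\setminus(R\cup U_{j-1})$ is not empty. An image $\phi$ is *$j$-admissible* if

$$(\nabla\phi)_i=0\ \text{ for } i\in R,\qquad (\nabla\phi)_i\in\mathbb R_+\nu_i\ \text{ for } i\in T_j.$$

Let $I_j$ be the set of pixels of $T_j$ at which some $j$-admissible image has a nonzero gradient, and let $U_j=U_{j-1}\cup I_j$. The *singularity degree* $k$ is the first $j\ge0$ such that $U_j=\Omega\setminus R$.

Thus $k=0$ if and only if some dual solution has $|p_i|<1$ at every pixel where $\nabla\hat u$ vanishes. This property is called strict complementarity.

**Lemma 1.** *The sets $I_j$ with $j\ge1$ are nonempty, so $k$ is finite. For $1\le j\le k$ there exist $\phi^j\in X$ and $w^j\in Y$ such that:*

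*(a) $\nabla\phi^j$ vanishes outside $U_j$, and $(\nabla\phi^j)_i=c_i\nu_i$ with $c_i>0$ on $I_j$;*

*(b) $\operatorname{div}w^j=0$, $w^j=0$ on $U_{j-1}$, $w^j_i\cdot\nu_i=0$ on $I_j$, and $w^j_i\cdot\nu_i<0$ on $T_j\setminus I_j$.*

**Proof:** Consider the subspace

$$\mathcal L=\{(w_i\cdot\nu_i)_{i\in T_j}:\ \operatorname{div}w=0,\ w=0\text{ on }U_{j-1}\}\subset\mathbb R^{T_j}.$$

The orthogonal complement of $\ker\operatorname{div}$ is the range of $\nabla$. Hence $c\in\mathcal L^\perp$ if and only if some gradient equals $c_i\nu_i$ on $T_j$ and $0$ on $R$. The nonnegative vectors of $\mathcal L^\perp$ therefore correspond to the $j$-admissible images.

Tucker's theorem [20] states that, for any subspace $\mathcal L$, there are nonnegative vectors $a\in\mathcal L$ and $c\in\mathcal L^\perp$ such that all entries of $a+c$ are positive. Every nonnegative vector of $\mathcal L^\perp$ vanishes on the support of $a$. So $c$ has support $I_j$ and $a$ has support $T_j\setminus I_j$. We take for $\phi^j$ an image corresponding to $c$, and for $w^j$ a field corresponding to $-a$.

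If $I_j$ were empty, then for small $\varepsilon>0$ the field $\bar p+\varepsilon w^j$ would belong to $S$ and have length less than $1$ on $T_j$. This is impossible because $T_j\cap R=\emptyset$. □

## 3. A Projection Algorithm

We can now state the main result.

**Theorem 1.** *Let $f\in X$, $\lambda>0$ and $0<\tau<1/L$; this includes all $0<\tau\le1/(8\|K^{-1}\|)$. Run (2) from a field with $|p_i^0|<1$ for all $i$. Let $k$ be the singularity degree and $h_n=F_\lambda(p^n)-\min_BF_\lambda$.*

*(i) We have $\sum_n\|p^{n+1}-p^n\|<\infty$, and the limit $p^\infty$ lies in the relative interior of $S$.*

*(ii) If $k=0$, there is $q<1$ such that $\|u^n-\hat u\|_{\mathcal H}+\|p^n-p^\infty\|\lesssim q^n$.*

*(iii) If $k\ge1$ and $\kappa=2^k-1$, then for all large $n$,*

$$\|u^n-\hat u\|_{\mathcal H}\asymp n^{-2^{k-1}/\kappa},\qquad h_n\asymp n^{-2^k/\kappa},\qquad n^{-1/\kappa}\lesssim\|p^n-p^\infty\|\lesssim n^{-1/(2\kappa)}.$$

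In particular, the convergence is linear if and only if strict complementarity holds. Part (i) parallels a known property of interior point methods [11].

### 3.1. One Pixel

**Lemma 2.** *Let $p,g\in\mathbb R^2$ with $|p|\le1$, and let $\sigma>0$. Set*

$$p^+=\frac{p+\sigma g}{1+\sigma|g|},\qquad V=g-|g|p,\qquad\gamma=|g|-g\cdot p,\qquad\omega=\sqrt{|g|\gamma}.$$

*Then*

$$p^+-p=\frac{\sigma V}{1+\sigma|g|},\qquad g\cdot V=\omega^2,\qquad |V|^2+|g|^2(1-|p|^2)=2\omega^2,\qquad\gamma^2\le2\omega^2. \tag{5}$$

*For $|a|\le1$,*

$$1-a\cdot p^+\ge e^{-\sigma|g|}(1-a\cdot p),\qquad 1-|p^+|\ge e^{-\sigma|g|}(1-|p|). \tag{6}$$

*For a unit vector $\nu$ and $x=1-\nu\cdot p$,*

$$|\nu-p|^2\le2x,\qquad g\cdot(\nu-p)\le3\omega\sqrt x. \tag{7}$$

**Proof:** The identities in (5) follow by expansion, and the inequality follows from $0\le\gamma\le2|g|$. Next,

$$(1+\sigma|g|)(1-a\cdot p^+)=1-a\cdot p+\sigma(|g|-a\cdot g)\ge1-a\cdot p.$$

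This gives the first part of (6). Minimizing over $a$ gives the second.

The first part of (7) follows from $|p|\le1$. For the second, write $g\cdot(\nu-p)=V\cdot(\nu-p)+|g|\,p\cdot(\nu-p)$. The first term is at most $2\omega\sqrt x$. The second is at most $|g|(1-|p|)$, and this is at most $\omega\sqrt x$ because $|g|^2(1-|p|)\le\omega^2$ and $1-|p|\le x$. □

### 3.2. Energy Estimates

We denote by $V_i^n,\gamma_i^n,\omega_i^n$ the quantities of Lemma 2 for the pair $(p_i^n,g_i^n)$. By (6), $|p^n_i|<1$ for all $n$ and $i$. For $i\notin R$ and $0\le j\le k$ we set

$$x_i^n=1-\nu_i\cdot p_i^n>0,\qquad D_j^n=\sum_{i\in I_j}x_i^n,\qquad G_j^n=\sum_{i\in I_j}|g_i^n|.$$

We also set $\Gamma_n=\sum_{i\in\Omega}(\omega_i^n)^2$ and $\theta=2^{-k}$.

**Proposition 1.** *Under the hypotheses of Theorem 1, the following properties hold with $W_n=\sqrt{\Gamma_n}$ and some constant $C$.*

**(A1)** $h_n\asymp\|u^n-\hat u\|^2+D_0^n$, *and* $\|\operatorname{div}(p^n-\bar p)\|^2\lesssim h_n$.

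**(A2)** $\Gamma_n\le W_n^2\lesssim h_n-h_{n+1}$.

**(A3)** $h_n\le\langle g^n,\bar p-p^n\rangle+CW_n\sqrt{h_n}$, *and for* $m<n$,

$$h_m-h_n\le\langle g^m,p^n-p^m\rangle+CW_m\sum_{l=m}^{n-1}W_l.$$

**Proof:** Property (A1) follows from (4). Property (A3) holds with $C=0$ by convexity.

For (A2), let $d=p^{n+1}-p^n$ and $\sigma=\tau\lambda$. By (5), $|d_i|^2\le2\sigma\,g_i^n\cdot d_i$. Hence

$$F_\lambda(p^n)-F_\lambda(p^{n+1})\ge\langle g^n,d\rangle-\frac{L}{2\lambda}\|d\|^2\ge(1-\tau L)\sum_i\frac{\sigma(\omega_i^n)^2}{1+\sigma|g_i^n|}. \tag{8}$$

This is essentially the descent estimate of [7, 4]. It implies (A2), because $g^n$ is bounded. □

Sections 4 and 5 use only the following facts. The sequence $p^n$ starts in the interior of $B$ and follows the last formula of (2), with $g^n=-\nabla u^n$ and with steps $\sigma_n\asymp1$ in place of $\tau\lambda$. Moreover, some nonnegative numbers $h_n,W_n$ satisfy (A1)–(A3). This will allow us to reuse the proof in Section 6.

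By (A2), $h_n$ is nonincreasing, hence bounded. We drop the index $n$ when it is fixed.

## 4. Upper Bounds

The first lemma is Sturm's error bound [19] in our setting.

**Lemma 3.** *For $0\le j\le k$ we have $D_j^n\lesssim h_n^{2^{-j}}$.*

**Proof:** The case $j=0$ is in (A1). For $j\ge1$, Lemma 1(a) gives

$$\sum_{i\in I_j}c_ix_i+\sum_{i\in U_{j-1}}(\nabla\phi^j)_i\cdot(\nu_i-p_i)=\langle\nabla\phi^j,\bar p-p\rangle=\langle\phi^j,\operatorname{div}(p-\bar p)\rangle.$$

By (A1) and (7), $D_j\lesssim\sqrt h+\sum_{l<j}\sqrt{D_l}$. The claim follows by induction. □

**Lemma 4.** *We have*

$$\sum_{i\in R}|g_i^n|\lesssim W_n,\qquad h_n^{2-\theta}\lesssim W_n^2. \tag{9}$$

*If $k\ge1$, we also have*

$$h_n^2\lesssim W_n^2\,(D_k^n+h_n^{2\theta}). \tag{10}$$

**Proof:** Each term $|g_i|-g_i\cdot\bar p_i$ is nonnegative, and it is at least $(1-|\bar p_i|)|g_i|$. By (A3) and (5),

$$\sum_{i\in R}|g_i|\lesssim\sum_{i\in\Omega}(|g_i|-g_i\cdot\bar p_i)=\sum_{i\in\Omega}\gamma_i-\langle g,\bar p-p\rangle\lesssim W.$$

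This is the first part of (9).

Let $D=\sum_{j=0}^kD_j$. Write $\bar p-p=a+b$, with $a$ supported outside $R$ and $b$ supported in $R$. By (7),

$$\|a\|^2\le2D,\qquad\langle g,a\rangle\le3W\sqrt D.$$

By (A1), $\|\operatorname{div}b\|\lesssim\sqrt h+\sqrt D$. Let $b'$ be the field of least norm that is supported in $R$ and has the same divergence as $b$. It depends linearly on $\operatorname{div}b$, so $\|b'\|\lesssim\sqrt h+\sqrt D$. Since $g$ is a gradient,

$$\langle g,b\rangle=\langle g,b'\rangle\lesssim W(\sqrt h+\sqrt D).$$

Now (A3) gives $h^2\lesssim W^2(h+D)$. By Lemma 3, $h+D\lesssim h^\theta$. If $k\ge1$, Lemma 3 also gives $h+D\lesssim D_k+h^{2\theta}$. □

**Proof of Theorem 1, (i), (ii) and the upper bounds in (iii):** By (A2) and (9),

$$h_n-h_{n+1}\ge c\,h_n^{2-\theta}$$

for some $c>0$. If $k=0$, then $\theta=1$ and $h_n$ decays geometrically.

If $k\ge1$, then $h_n>0$ for all $n$, because $0<D_k^n\lesssim h_n^\theta$. Convexity of $t\mapsto t^{\theta-1}$ gives $h_{n+1}^{\theta-1}-h_n^{\theta-1}\ge c(1-\theta)$. Since $1-\theta=\kappa\theta$, we obtain

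$$h_n\lesssim n^{-2^k/\kappa}. \tag{11}$$

In both cases, (A1) gives the upper bound on $\|u^n-\hat u\|_{\mathcal H}$.

Next we use Łojasiewicz's argument for the length of a trajectory (see [1]). If $h_n>0$, concavity, (A2) and (9) give

$$h_n^{\theta/2}-h_{n+1}^{\theta/2}\ge\frac\theta2\,h_n^{\theta/2-1}(h_n-h_{n+1})\gtrsim\frac{W_n^2}{h_n^{1-\theta/2}}\gtrsim W_n.$$

If $h_n=0$, then $W_n=0$. By (5), $\|p^{n+1}-p^n\|\lesssim W_n$. Therefore

$$\sum_{m\ge n}\|p^{m+1}-p^m\|\lesssim\sum_{m\ge n}W_m\lesssim h_n^{\theta/2}. \tag{12}$$

So $p^n$ converges, at the stated rates, and $p^\infty\in S$ by (A1).

For $i\in R$, (9) and (12) show that $\sum_n|g_i^n|<\infty$. By (6),

$$1-|p_i^\infty|\ge(1-|p_i^0|)\exp\Big(-\sum_n\sigma_n|g_i^n|\Big)>0.$$

Hence $p^\infty$ lies in the relative interior of $S$. □

## 5. Lower Bounds

Throughout this section $k\ge1$, so that $h_n>0$ for all $n$.

### 5.1. The Gradient on Each Level

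**Lemma 5.** *For $1\le j\le k$ we have $G_j^n\lesssim h_n^{1-2^{-j}}+W_n$.*

**Proof:** Since $\nabla\hat u=0$ on $I_1$, (A1) gives $G_1\lesssim\sqrt h$.

Assume the claim for some $j<k$. Let $w=w^j$ and $T=I_{j+1}\cup\dots\cup I_k$. We have $\langle g,w\rangle=0$, because $g$ is a gradient and $\operatorname{div}w=0$. For $i\notin R$, write

$$g_i=|g_i|\nu_i+|g_i|(p_i-\nu_i)+V_i.$$

By Lemma 1(b), the identity $\langle g,w\rangle=0$ becomes

$$\sum_{i\in T}|g_i|\,(-\nu_i\cdot w_i)=\sum_{i\in R}g_i\cdot w_i+\sum_{i\in I_j\cup T}\big(V_i+|g_i|(p_i-\nu_i)\big)\cdot w_i.$$

The coefficients $-\nu_i\cdot w_i$ on the left are positive. By (5), (7) and (9),

$$\sum_{i\in T}|g_i|\lesssim W+G_j\sqrt{D_j}+\max_{i\in T}|p_i-\nu_i|\sum_{i\in T}|g_i|.$$

The maximum tends to $0$, so for large $n$ the last term can be absorbed on the left. By Lemma 3 and the induction hypothesis,

$$G_{j+1}\lesssim W+\big(h^{1-2^{-j}}+W\big)h^{2^{-j-1}}\lesssim W+h^{1-2^{-j-1}}.$$

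The finitely many remaining values of $n$ are covered by enlarging the constant. □

### 5.2. The Dual Energy

**Proposition 2.** *For $n\ge1$ we have $D_k^n\gtrsim n^{-1/\kappa}$ and $h_n\gtrsim n^{-2^k/\kappa}$.*

**Proof:** By (6) and Lemma 5, there is $C_1>0$ such that

$$D_k^{n+1}\ge D_k^n\exp\big(-C_1h_n^{1-\theta}-C_1W_n\big).$$

Set $\zeta_n=D_k^n\exp\big(C_1\sum_{m<n}W_m\big)$. By (12), $\zeta_n\asymp D_k^n$, and we have

$$\zeta_{n+1}\ge\zeta_n\exp\big(-C_1h_n^{1-\theta}\big). \tag{13}$$

By (A2) and (10), there is $c_1>0$ such that

$$h_{n+1}\le h_n\exp\Big(-\frac{c_1h_n}{\zeta_n+h_n^{2\theta}}\Big).$$

The ratio $Z_n=\zeta_n/h_n^\theta$ therefore satisfies

$$\log Z_{n+1}-\log Z_n\ge h_n^{1-\theta}\Big(\frac{c_1\theta}{Z_n+h_n^\theta}-C_1\Big).$$

Let $z=c_1\theta/(2C_1)$. Take $n$ so large that $h_n^\theta\le z$ and $C_1h_n^{1-\theta}\le\log2$. If $Z_n\le z$, then $Z_{n+1}\ge Z_n$. If $Z_n>z$, then $Z_{n+1}\ge z/2$. It follows that $\inf_nZ_n>0$.

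Consequently $h_n^{1-\theta}=(h_n^\theta)^\kappa\lesssim\zeta_n^\kappa$. Since $\zeta_n$ is bounded, (13) gives

$$\zeta_{n+1}^{-\kappa}\le\zeta_n^{-\kappa}\exp(C_2\zeta_n^\kappa)\le\zeta_n^{-\kappa}+C_3.$$

Hence $\zeta_n\gtrsim n^{-1/\kappa}$. By Lemma 3, $h_n\gtrsim(D_k^n)^{1/\theta}\gtrsim n^{-2^k/\kappa}$. □

### 5.3. The Error in the Image

By (A1), the energy $h_n$ has two parts. We must exclude that the edge term $D_0^n$ dominates the image error at some steps.

**Lemma 6.** *We have $W_n^2/h_n\to0$.*

**Proof:** Let $m\le n$, $\ell=n+1-m$ and $\eta=h_m-h_{n+1}$. Write $p=p^m$, $g=g^m$, $V=V^m$ and $p'=p^{n+1}$. By (A2) and the Cauchy-Schwarz inequality,

$$\|p'-p\|\lesssim\sum_{l=m}^nW_l\lesssim\sqrt{\ell\eta}.$$

Apply (A3). We use (9) on $R$, and $g_i=V_i+|g_i|p_i$ outside $R$. This gives

$$\eta\le CW_m\sqrt{\ell\eta}+\sum_{i\notin R}|g_i|\;p_i\cdot(p_i'-p_i). \tag{14}$$

We now iterate (6) with the fixed vector $a=p_i$:

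$$1-p_i\cdot p_i'\ge(1-|p_i|^2)\Big(1-\sum_{l=m}^n\sigma_l|g_i^l|\Big).$$

By (A1), $\|g^l-g\|\lesssim\sqrt{h_m}$ for $l\ge m$. Hence

$$p_i\cdot(p_i'-p_i)\le(1-|p_i|^2)\sum_{l=m}^n\sigma_l|g_i^l|\lesssim\ell\,(1-|p_i|^2)\big(|g_i|+\sqrt{h_m}\big).$$

Let $\varepsilon_m=\max_{i\notin R}(1-|p_i^m|^2)$, which tends to $0$. By (5), the sum in (14) is at most a constant times $\ell(W_m^2+\varepsilon_mh_m)$. Solving (14) for $\eta$, we get

$$W_n^2\lesssim h_n-h_{n+1}\le\eta\lesssim\ell\,(W_m^2+\varepsilon_mh_m).$$

Fix an integer $P\ge2$ and let $n\ge2P$. We divide by $\ell$, sum over $\ell=1,\dots,P$, and use (A2):

$$W_n^2\log P\lesssim h_{n+1-P}\Big(1+P\max_{m>n-P}\varepsilon_m\Big).$$

By (11) and Proposition 2, $h_{n+1-P}\lesssim h_n$. None of the constants depends on $P$. So $\limsup_nW_n^2/h_n\lesssim1/\log P$, and $P$ is arbitrary. □

**End of the proof of Theorem 1:** Proposition 2 gives the lower bound on $h_n$. It also gives the one on $\|p^n-p^\infty\|$, because $x_i^n\le|p_i^n-p_i^\infty|$ for $i\notin R$.

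For fixed $|p|\le1$, the map

$$g\mapsto\big(g-|g|p,\ |g|\sqrt{1-|p|^2}\big)\in\mathbb R^3$$

is $2$-Lipschitz, and its length is $\sqrt2\,\omega$ by (5). For $i\in I_0$ and $p=p_i^n$, compare its values at $g_i^n$ and at $-(\nabla\hat u)_i=|(\nabla\hat u)_i|\nu_i$. We obtain

$$|(\nabla\hat u)_i|\sqrt{2x_i^n}\le\sqrt2\,W_n+2\,|(\nabla u^n-\nabla\hat u)_i|.$$

Thus $D_0^n\lesssim W_n^2+\|u^n-\hat u\|^2$. By (A1) and Lemma 6, $h_n\asymp\|u^n-\hat u\|^2$ for all large $n$. □

## 6. The Constrained Problem

When the $\mathcal H$ norm $\rho>0$ of the noise is known, one solves

$$\min\{J(u):\|f-u\|_{\mathcal H}=\rho\}. \tag{15}$$

The update rule of [4, Section 4.2] multiplies $\lambda$ by $\|f-u\|_{\mathcal H}/\rho$. Applied to $u=u_\lambda(p)$, it replaces $\lambda$ by

$$\mu(p)=\frac1\rho\|K^{-1}\operatorname{div}p\|_{\mathcal H}.$$

The dual energy associated with (15) is

$$\Phi(p)=\rho^2\mu(p)-\langle f,\operatorname{div}p\rangle.$$

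**Algorithm**

1. *Initialization:* Fix an integer $M\ge1$. Choose $p^0$ with $|p^0_i|<1$ for all $i$ and $\Phi(p^0)<0$. Set $\lambda_0=\mu(p^0)$.
2. *Iterations:* Compute $u^n$ and $p^{n+1}$ by (2) with $\lambda=\lambda_n$. Then set either $\lambda_{n+1}=\lambda_n$ or $\lambda_{n+1}=\mu(p^{n+1})$. The second choice must be made at least once in any $M$ consecutive steps.

**Theorem 2.** *Let $0<\tau<1/L$. In the above algorithm, $\lambda_n$ converges to some $\hat\lambda>0$, and the minimizer $\hat u$ of (1) for $\hat\lambda$ is the solution of (15). With $S$ and $k$ defined for $\hat\lambda$, all the conclusions of Theorem 1 about $u^n$ and $p^n$ hold. Moreover, $|\lambda_n-\hat\lambda|$ satisfies the same upper bound as $\|u^n-\hat u\|_{\mathcal H}$.*

**Proof:** We construct $h_n$ and $W_n$ satisfying (A1)–(A3). The function

$$E(p,\lambda)=F_\lambda(p)+\frac{\lambda\rho^2}2=\Phi(p)+\frac{\rho^2}{2\lambda}\big(\lambda-\mu(p)\big)^2 \tag{16}$$

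is smooth and jointly convex on $Y\times(0,\infty)$. Set $E_n=E(p^n,\lambda_n)$.

*Step 1: the weights stay bounded.* A step in $p$ does not increase $E$, by (8). Neither does an update of $\lambda$, by (16). By induction, $\Phi(p^n)\le E_n\le\Phi(p^0)<0$. Since $|\Phi|\lesssim\mu$ and $B$ is compact, we have $\mu(p^n)\asymp1$ and $\lambda_n\asymp1$. Then (8) gives $E_n-E_{n+1}\gtrsim\Gamma_n$.

*Step 2: the limit problem.* Let $\tilde p$ minimize $\Phi$ over $B$. The minimum is negative, so $\hat\lambda:=\mu(\tilde p)>0$. By (16), $(\tilde p,\hat\lambda)$ minimizes $E$ over $B\times(0,\infty)$. In particular $\tilde p$ minimizes $F_{\hat\lambda}$. So $\hat u=u_{\hat\lambda}(\tilde p)$ minimizes (1) for $\hat\lambda$, and $\|f-\hat u\|_{\mathcal H}=\rho$. It follows that $\hat u$ is the unique solution of (15).

Writing $f=(f-\hat u)+\hat u$ and $\rho^2=\|f-\hat u\|_{\mathcal H}^2$ in the definition of $E$, we find, for all $p\in B$ and $\lambda>0$,

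$$E(p,\lambda)+J(\hat u)=\frac\lambda2\|u_\lambda(p)-\hat u\|_{\mathcal H}^2+\sum_{i\in I_0}|(\nabla\hat u)_i|\,(1-\nu_i\cdot p_i).$$

Hence $\min E=E(\bar p,\hat\lambda)=-J(\hat u)$, and $J(\hat u)>0$. The number $e_n=E_n+J(\hat u)$ satisfies $e_n\asymp\|u^n-\hat u\|^2+D_0^n$. Next,

$$\operatorname{div}(p^n-\bar p)=\lambda_nK(\hat u-u^n)+(\lambda_n/\hat\lambda-1)\operatorname{div}\bar p.$$

Take the inner product with $\hat u$. The left side gives $O(D_0^n)$, and $\langle\hat u,\operatorname{div}\bar p\rangle=J(\hat u)>0$. Therefore

$$|\lambda_n-\hat\lambda|+\|\operatorname{div}(p^n-\bar p)\|\lesssim\sqrt{e_n}. \tag{17}$$

*Step 3: the delay in the updates.* Let $\delta_n=|\lambda_n-\mu(p^n)|$. By (16), $\delta_n^2\lesssim e_n$. Since $\mu$ is Lipschitz, both $\delta_{n+1}$ and $|\lambda_{n+1}-\lambda_n|$ are at most $\delta_n+C\sqrt{\Gamma_n}$.

Let $s_n\le M$ be the number of steps since the last update, with $s_0=0$. Either $\delta_{n+1}=0$ or $s_{n+1}=s_n+1$. In both cases,

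$$4^{-s_{n+1}}\delta_{n+1}^2\le\tfrac12\,4^{-s_n}\delta_n^2+C'\Gamma_n.$$

For a small constant $\beta>0$, define

$$h_n=e_n+\beta\,4^{-s_n}\delta_n^2,\qquad W_n^2=\Gamma_n+\delta_n^2.$$

The last inequality and Step 1 give (A2). Since $h_n\asymp e_n$, Step 2 gives (A1).

*Step 4: convexity.* At $(p^m,\lambda_m)$, the gradient of $E$ in $p$ is $-g^m$. Its derivative in $\lambda$ is $\frac{\rho^2}{2}(1-\mu(p^m)^2/\lambda_m^2)=O(W_m)$. Hence

$$E_m-E(p,\lambda)\le\langle g^m,p-p^m\rangle+CW_m|\lambda-\lambda_m|.$$

First take $(p,\lambda)=(\bar p,\hat\lambda)$. By (17) and $h_m-e_m\lesssim\delta_m^2\lesssim W_m\sqrt{h_m}$, we get the first part of (A3).

Then take $(p,\lambda)=(p^n,\lambda_n)$ with $n>m$. We have $|\lambda_n-\lambda_m|\lesssim\sum_{l=m}^{n-1}W_l$ and $h_m-h_n\le E_m-E_n+\beta W_m^2$. This gives the second part.

Sections 4 and 5 now apply with $\sigma_n=\tau\lambda_n$. The bound on $\lambda_n-\hat\lambda$ follows from (17). □

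**Remark.** A valid starting field is available whenever $\rho$ is smaller than the $\mathcal H$ distance from $f$ to the constant images. For small $\lambda$, the minimizer $u$ of (1) is the nearest constant, so $r:=\|f-u\|_{\mathcal H}>\rho$. Run (2) from $0$ with any $\lambda$ for which $r>\rho$. By Theorem 1, $\Phi(p^n)$ tends to $\lambda r(\rho-r)-J(u)<0$. So finitely many steps suffice.

## 7. Which Rates Occur

### 7.1. Noisy Images

The next statement is an instance of generic nondegeneracy [9]. We give a direct proof.

**Proposition 3.** *Fix $K$ and $\lambda$. Then $k=0$ for Lebesgue-almost every $f$. In particular, if $f$ is a fixed image plus white Gaussian noise, the iteration of Theorem 1 converges linearly with probability one.*

**Proof:** The map $f\mapsto\hat u(f)$ is a proximal map on $A$ and commutes with the addition of constants. So it is Lipschitz, and differentiable almost everywhere. Suppose that it is differentiable at some $f$ for which $k\ge1$.

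Let $b$ be the field equal to $\nu_i$ on $I_1$ and to $0$ elsewhere. Set $f_t=f+t\lambda^{-1}K^{-1}\operatorname{div}b$. For $-1\le t\le0$, the field $\bar p+tb$ satisfies the optimality condition for $f_t$, and $\hat u(f_t)=\hat u(f)$. By differentiability, $\hat u(f_t)=\hat u(f)+o(t)$ as $t\downarrow0$.

Let $p^t$ be a dual solution for $f_t$, with $t>0$. Then $\operatorname{div}(p^t-\bar p)=t\operatorname{div}b+o(t)$, and $p_i^t=\nu_i+o(t)$ on $I_0$. Testing against $\phi^1$ gives

$$t\sum_{i\in I_1}c_i+o(t)=\langle\nabla\phi^1,p^t-\bar p\rangle=\sum_{i\in I_1}c_i(\nu_i\cdot p_i^t-1)+o(t)\le o(t).$$

This contradicts $c_i>0$. □

### 7.2. Degenerate Images

The following images carry a chain of constraints, in the spirit of the examples of [19].

**Proposition 4.** *Let $K$ and $\lambda$ be arbitrary, and let $1\le k\le N-1$. Let $\bar p$ equal $\nu=(1,1)/\sqrt2$ at the pixels $(1,1),\dots,(k,1)$ and $0$ elsewhere. Then $f=\lambda^{-1}K^{-1}\operatorname{div}\bar p$ has singularity degree $k$.*

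**Proof:** We have $u_\lambda(\bar p)=0$. So $\hat u=0$, $\bar p\in S$ and $I_0=\emptyset$.

Let $p\in S$, with components $p^{(1)},p^{(2)}$. For $l\le k$,

$$(\operatorname{div}p)_{l,1}=p^{(1)}_{l,1}+p^{(2)}_{l,1}-p^{(1)}_{l-1,1},$$

where the last term is absent for $l=1$. By induction on $l$, we get $p^{(1)}_{l,1}+p^{(2)}_{l,1}=\sqrt2$, which forces $p_{l,1}=\nu$. So $R$ is the complement of these $k$ pixels.

Assume that $U_{j-1}=\{(l,1):l<j\}$ for some $j\le k$. A $j$-admissible image $\phi$ is constant on the pixels $(a,b)$ with $b\ge2$, and we may take this constant to be $0$. For $j\le l\le k$,

$$(\nabla\phi)_{l,1}=(\phi_{l+1,1}-\phi_{l,1},\ -\phi_{l,1})\in\mathbb R_+\nu,$$

which forces $\phi_{l+1,1}=0$. Hence $\nabla\phi$ vanishes at $(l,1)$ for $j<l\le k$. On the other hand, the image equal to $-1$ at $(j,1)$ and to $0$ elsewhere is $j$-admissible, with gradient $(1,1)$ at $(j,1)$. Thus $I_j=\{(j,1)\}$, and the degree is $k$. □

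**Examples**

1. For the ROF model with $\lambda=1/\sqrt2$ and
$$f=\begin{pmatrix}2&-1&0\\1&-1&0\\-1&0&0\end{pmatrix},$$
we have $k=2$. Chambolle's algorithm, started at $0$ with $\tau\le1/8$, has an error of exact order $n^{-2/3}$.
2. For the OSV model we have $L=\|\Delta\|^2<64$, so Theorems 1 and 2 cover the range $\tau\le1/64$ of [4]. The images of Proposition 4 are $f=-\lambda^{-1}\Delta\operatorname{div}\bar p$.

## 8. Discussion and Conclusion

Under the hypotheses of the convergence theorem of [4], we have found the order of convergence of the projection algorithm for every input image. It is determined by the singularity degree, and does not depend on the step $\tau<1/L$ or on the interior starting field. The error in the image is always $o(n^{-1/2})$. By Proposition 4, no exponent larger than $1/2$ is valid for all grid sizes. The same classification holds for the constrained problem with interleaved updates of the weight, from a starting field with negative dual energy.

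The results are asymptotic, and their constants depend on the image. In particular, the linear convergence of Proposition 3 may be slow for an image that is close to a degenerate one. The two bounds on $\|p^n-p^\infty\|$ in Theorem 1(iii) do not match, and we leave the exact order of this quantity open.

## References

1. P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM Journal on Optimization*, Vol. 16, pp. 531–547, 2005.
2. J.-F. Aujol, "Some first-order algorithms for total variation based image restoration," *JMIV*, Vol. 34, pp. 307–327, 2009.
3. J.-F. Aujol and A. Chambolle, "Dual norms and image decomposition models," *IJCV*, Vol. 63, pp. 85–104, 2005.
4. J.-F. Aujol and G. Gilboa, "Constrained and SNR-based solutions for TV-Hilbert space image denoising," *JMIV*, Vol. 26, pp. 217–237, 2006.
5. A. Beck and M. Teboulle, "Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems," *IEEE Transactions on Image Processing*, Vol. 18, pp. 2419–2434, 2009.
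6. J.M. Borwein and H. Wolkowicz, "Regularizing the abstract convex program," *Journal of Mathematical Analysis and Applications*, Vol. 83, pp. 495–530, 1981.
7. A. Chambolle, "An algorithm for total variation minimization and applications," *JMIV*, Vol. 20, pp. 89–97, 2004.
8. L. Ding, H. Lu, and J. Yang, "On the local linear convergence of operator splitting methods for conic programming," arXiv:2608.16054, 2026.
9. D. Drusvyatskiy and A.S. Lewis, "Generic nondegeneracy in convex optimization," *Proceedings of the AMS*, Vol. 139, pp. 2519–2527, 2011.
10. D. Drusvyatskiy, G. Li, and H. Wolkowicz, "A note on alternating projections for ill-posed semidefinite feasibility problems," *Mathematical Programming*, Vol. 162, pp. 537–548, 2017.
11. O. Güler and Y. Ye, "Convergence behavior of interior-point algorithms," *Mathematical Programming*, Vol. 60, pp. 215–228, 1993.
12. S. Hilb and A. Langer, "A general decomposition method for a convex problem related to total variation minimization," arXiv:2211.00101, 2022.
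13. J. Liang, J. Fadili, and G. Peyré, "Local linear convergence analysis of primal-dual splitting methods," arXiv:1705.01926, 2017.
14. H. Ochiai, Y. Sekiguchi, and H. Waki, "Exact convergence rates of alternating projections for nontransversal intersections," arXiv:2108.06026, 2021.
15. H. Ochiai, Y. Sekiguchi, and H. Waki, "Convergence rate of alternating projection method for the intersection of an affine subspace and the second-order cone," arXiv:2401.02084, 2024.
16. S. Osher, A. Sole, and L. Vese, "Image decomposition and restoration using total variation minimization and the $H^{-1}$ norm," *Multiscale Modeling and Simulation*, Vol. 1, pp. 349–370, 2003.
17. L. Rudin, S. Osher, and E. Fatemi, "Nonlinear total variation based noise removal algorithms," *Physica D*, Vol. 60, pp. 259–268, 1992.
18. S. Sremac, H.J. Woerdeman, and H. Wolkowicz, "Error bounds and singularity degree in semidefinite programming," arXiv:1908.04357, 2019.
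19. J.F. Sturm, "Error bounds for linear matrix inequalities," *SIAM Journal on Optimization*, Vol. 10, pp. 1228–1248, 2000.
20. A.W. Tucker, "Dual systems of homogeneous linear relations," in *Linear Inequalities and Related Systems*, Princeton University Press, pp. 3–18, 1956.
21. Y.-W. Wen and R.H. Chan, "Parameter selection for total-variation-based image restoration using discrepancy principle," *IEEE Transactions on Image Processing*, Vol. 21, pp. 1770–1781, 2012.
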